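# Constant-Degree Sum-of-Squares on Random Regular Graphs: The Exact Limit, with Applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider variables with values in a finite set, placed at the vertices of a random $d$-regular graph with $d\ge3$ fixed, and ask which prescribed local statistics can be refuted by semidefinite programming. For binary variables, the first level of the sum-of-squares hierarchy is the feasibility test of correlation stress testing. We determine the limit of the whole hierarchy, when the number of vertices tends to infinity first and the level afterwards. The statistics that remain approximately feasible are exactly those of *Ramanujan processes*: invariant random labelings of the $d$-regular tree whose adjacency operator has spectrum in $[-2\sqrt{d-1},2\sqrt{d-1}]\cup\{d\}$. The proof approximates these processes by mixtures of hidden Markov chains below the Kesten–Stigum bound, and then transfers positivity of moment matrices from the tree to the graph. As applications, we identify the limiting least square measure of infeasibility of a discrete stress scenario, and show that some fixed level improves asymptotically on the eigenvalue bound for maximum cut if and only if $d-1$ is not the square of an odd integer.

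## 1 Introduction

In correlation stress testing, one prescribes some entries of a correlation matrix and looks for a valid matrix with those entries. Li, Ma and Pong [17] treat this task as a least square semidefinite programming problem. They point out that prescribing many entries can make the problem infeasible, and their algorithm detects this at a speed governed by a measure of infeasibility, which they leave for further study. Their experiments choose the prescribed positions at random. This suggests a basic question: which scenarios on a sparse random pattern can semidefinite programming prove to be impossible?

For Gaussian variables, positive semidefiniteness is the only obstruction. For discrete variables, such as default indicators or credit ratings, it is only the first of the tests in the sum-of-squares hierarchy of Lasserre [16] and Parrilo [23]. Let $\Sigma$ be a finite set and let $G=(V,E)$ be a graph. A function on $\Sigma^V$ has *degree at most $k$* if it is a sum of functions of at most $k$ coordinates. A *pseudo-expectation of level $k$* is a linear functional $\tilde{\mathbb E}$ on the functions of degree at most $2k$ such that
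$$\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}f^2\ge0\quad\text{whenever }\deg f\le k.$$
A scenario prescribes a symmetric joint law $p$ on $\Sigma\times\Sigma$ for all adjacent pairs. We measure its infeasibility at level $k$ by the least square semidefinite program
$$\rho_k(G,p):=\min_{\tilde{\mathbb E}\text{ of level }k}\ \frac1{|E|}\sum_{uv\in E}\ \sum_{a,b\in\Sigma}\Big(\tilde{\mathbb E}\mathbf 1[x_u=a,x_v=b]-p(a,b)\Big)^2. \tag{LS}$$
For $\Sigma=\{\pm1\}$ and $k=1$, the matrices $(\tilde{\mathbb E}x_ux_v)$ are precisely the correlation matrices.

We find the limit of (LS) on a uniformly random $d$-regular graph $G_n$, for every fixed $d\ge3$. Letting $n\to\infty$ and then $k\to\infty$, we prove that
$$\rho_k(G_n,p)\longrightarrow\operatorname{dist}(p,\mathcal R_{\rm e})^2\quad\text{in probability},$$
where $\mathcal R_{\rm e}$ is the set of edge marginals of Ramanujan processes. Our main result, Theorem 3.1, gives the corresponding description for statistics of any fixed radius. It says that, in this order of limits, the hierarchy can do exactly one thing beyond checking local consistency: apply the eigenvalue bound of the graph to local functions of the labels.

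The first level is well understood on random regular graphs and random lifts; see Montanari and Sen [20], Banks, Kleinberg and Moore [4], and Musipatla, O'Donnell, Schramm and Wu [21]. Fan and Montanari [8] bound it on Erdős–Rényi graphs and ask about the power of higher relaxations. Less is known for higher levels at bounded degree. Mohanty, Raghavendra and Xu [19] determine the maximum cut value at level two to leading order as $d\to\infty$. Kothari, Potechin and Xu [14] prove a lower bound of order $n/(\sqrt d\,k^4)$ for independent sets in Erdős–Rényi graphs of large constant average degree. The high-level bounds in [10, 12] concern dense instances or growing degrees.

The closest predecessors of our characterization are the following. Banks, Mohanty and Raghavendra [5] match the local statistics of a block model below the Kesten–Stigum threshold by pseudo-expectations of degree two in the labels. Bandeira, Banks, Kunisky, Moore and Wein [3] give evidence that planted equitable partitions are hard to detect when they respect the Ramanujan bound. Kunisky and Yu [15] conjecture this for noisy lifts of Ramanujan graphs and derive conditional limits on certification. Nagda, Raghavan and Thakurta [22] sharpen those limits and improve on the eigenvalue certificates for $d=3,4$. Our theorem makes the lower bounds from nonbipartite Ramanujan base graphs unconditional for every fixed level of the hierarchy. It also identifies the larger class of plantings that gives a matching upper bound. The Ramanujan property for processes comes from the work of Backhausz, Szegedy and Virág [2] on graphings.

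Our construction imitates a planted law, as pseudo-calibration does [6]. Its analysis borrows two ideas from operator algebras: Arveson's quasicentral approximate units [1], and norm estimates of Haagerup type [11] combined with taking high powers.

Section 2 collects notation and three lemmas. Section 3 states the main theorem and proves its certification half. Sections 4 and 5 develop the two main tools, and Section 6 combines them to construct pseudo-expectations. Section 7 contains the applications, and Section 8 lists open questions.

## 2 Notations and preliminaries

We fix $d\ge3$ and a finite set $\Sigma$ with $|\Sigma|\ge2$, and write $q=d-1$. Constants $C$ may change from line to line, but never depend on the finite graph or on its number of vertices $n$. "With high probability" means with probability tending to one as $n\to\infty$ with $dn$ even.

Let $T$ be the $d$-regular tree with root $o$, let $o'$ be a neighbor of $o$, and let $T_r$ be the ball of radius $r$ about $o$. The *hull* of a set of vertices is the smallest subtree containing it. A tuple of vertices of $T$ is determined up to automorphism by its distance matrix. An *embedding* of a finite tree into a graph is a homomorphism that is injective on the neighbors of each vertex.

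A finite $d$-regular graph is *$g$-good* if its girth is at least $g$ and its adjacency matrix has norm at most $2\sqrt q+1/g$ on the orthogonal complement of the constants. Such a graph has $n\ge g$. If $g$ is large compared with $L$, its balls of radius $L$ are isometric to $T_L$, so tuples of diameter at most $L$ may be treated as tuples in $T$.

A pseudo-expectation of level $k$ induces a probability law on any $k$ coordinates, because an indicator is its own square. For $k\ge|T_r|$, its *$r$-profile* is the vector indexed by $y\in\Sigma^{T_r}$ with entries
$$\frac1n\sum_{u\in V}\ \operatorname*{avg}_{\varphi}\ \tilde{\mathbb E}\mathbf 1[x\circ\varphi=y].$$
Here $\varphi$ ranges over the rooted isomorphisms from $T_r$ onto the ball of radius $r$ about $u$. A vertex with no such isomorphism contributes zero. The convex set of all these profiles is denoted by $\mathcal P_{k,r}(G)$. Distances between profiles are Euclidean.

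The first lemma is a standard estimate for non-backtracking walks, stated so that it applies to both graphs and processes. It is proved in the appendix.

**Lemma 2.1.** *Let $F$ be a self-adjoint unitary on a Hilbert space $H$, and let $\partial:H\to H'$ satisfy $\partial\partial^*=dI$. Put $A=\partial F\partial^*$ and $B=F(\partial^*\partial-I)$. For every $L$ there is $\delta=\delta(d,L)>0$ such that $\|A\|\le2\sqrt q+\delta$ implies*
$$\|B^\ell\|\le C(\ell+1)q^{\ell/2}\qquad(0\le\ell\le L),$$
*where $C$ depends only on $d$.*

On a graph, $F$ reverses directed edges and $\partial$ sums over the edges leaving a vertex. Then $A$ is the adjacency operator and $B$ is the non-backtracking operator. On $T$ we have $\|A\|=2\sqrt q$ by [13], so the bound holds for all $\ell$. On a good graph we apply the lemma to the orthogonal complements of the constants.

Next, let $X_z$ be finitely many variables on a finite space carrying a signed measure $\mathbb E$ of total mass one. Consider the formal series $\Psi(t)=\log\mathbb E\exp(\sum_zt_zX_z)$. Its derivatives at zero are the *cumulants* $\kappa$. The *Wick product* $:\!X_S\!:$ is the coefficient of $\prod_{z\in S}t_z$ in $\exp(\sum_zt_zX_z-\Psi(t))$. It equals $X_S:=\prod_{z\in S}X_z$ plus a linear combination of the $X_{S'}$ with $S'\subsetneq S$.

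**Lemma 2.2.** (cf. [18]) *A cumulant vanishes if its arguments split into two nonempty independent groups. Moreover,*
$$\mathbb EX_S=\sum_{\pi}\prod_{b\in\pi}\kappa(b),\qquad \mathbb E\big[:\!X_S\!:\ :\!X_{S'}\!:\big]=\sum_{\pi\text{ crossing}}\ \prod_{b\in\pi}\kappa(b). \tag{2.1}$$
*The first sum is over partitions of $S$. The second is over partitions of the disjoint union $S\sqcup S'$ in which every block meets both sides.*

The two formulas follow by expanding $\exp\Psi(t)$ and $\exp(\Psi(t+t')-\Psi(t)-\Psi(t'))$.

The last lemma passes from good graphs to random ones. A *switching* replaces two edges $uv,u'v'$ by $uv',u'v$.

**Lemma 2.3.** *Let $\Phi$ be a real function of $d$-regular multigraphs that changes by at most $C/n$ under a switching. Suppose that $\Phi\le t$ on all $g$-good graphs, for some fixed $g\ge3$. Then $\Phi(G_n)\le t+\varepsilon$ with high probability, for each $\varepsilon>0$.*

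*Proof.* In the pairing model, the probability of girth at least $g$ has a positive limit, and conditioning on simplicity gives $G_n$ [24]. By Friedman's theorem [9], $G_n$ satisfies the spectral condition with high probability. Thus $\Phi\le t$ with probability bounded away from zero in the pairing model. By [24, Theorem 2.19], the probability in that model that $\Phi$ differs from its mean by more than $\varepsilon/2$ is exponentially small in $n$. The conclusion follows. □

## 3 Ramanujan processes and the main theorem

A *process* is a probability measure $\mu$ on $\Sigma^T$ that is invariant under all automorphisms of $T$. Let $H'_\mu\subseteq L^2(\mu)$ consist of the functions invariant under the automorphisms fixing $o$. For $f\in H'_\mu$, put $f_u(x)=f(x\circ\varphi)$, where $\varphi$ is any automorphism with $\varphi(o)=u$. The *adjacency operator* of $\mu$ is
$$A_\mu f=\sum_{u\sim o}f_u.$$
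It is self-adjoint on $H'_\mu$ and has norm at most $d$. We call $\mu$ *Ramanujan* if
$$\operatorname{spec}(A_\mu)\subseteq[-2\sqrt q,2\sqrt q]\cup\{d\}.$$
Let $\mathcal R$ be the set of Ramanujan processes. Let $\mathcal R_r$ and $\mathcal R_{\rm e}$ be the sets of their marginals on $T_r$ and on $(o,o')$.

**Theorem 3.1.** (Limit of the hierarchy) *Fix $d\ge3$, $\Sigma$, $r\ge1$ and $\varepsilon>0$.*

(i) *For each $k\ge|T_r|$ there is $g$ such that, for every $g$-good graph $G$, every point of $\mathcal R_r$ is within $\varepsilon$ of $\mathcal P_{k,r}(G)$.*

(ii) *There are $k_0$ and $g$ such that, for every $g$-good graph $G$ and every $k\ge k_0$, every point of $\mathcal P_{k,r}(G)$ is within $\varepsilon$ of $\mathcal R_r$.*

(iii) *The conclusion of* (i) *for each fixed $k$, and that of* (ii) *for a suitable $k_0$, hold with high probability for $G=G_n$.*

We begin with the structure of $\mathcal R$.

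**Proposition 3.1.** (Extreme Ramanujan processes) *The set $\mathcal R$ is convex and weakly compact. If $\mu$ is an extreme point, then $A_\mu$ has norm at most $2\sqrt q$ on the functions of mean zero.*

*Proof.* Put $p_1(s)=s+2\sqrt q$ and $p_2(s)=(d-s)(2\sqrt q-s)$. Invariant functions of finitely many labels are dense in $H'_\mu$, by conditioning on balls. Hence $\mu\in\mathcal R$ if and only if
$$\mathbb E_\mu[f\,p_i(A_\mu)f]\ge0\qquad(i=1,2) \tag{3.1}$$
for all such functions $f$. These are closed linear conditions on $\mu$, which proves the first claim.

Suppose that $A_\mu f=df$. Then $\mathbb E(f_o-f_{o'})^2=0$, so all the $f_u$ agree almost surely. If $f$ is not constant, some event $\mathcal E=\{f>t\}$ is nontrivial and is invariant, up to null sets, under every automorphism. Multiplication by $\mathbf 1_{\mathcal E}$ commutes with $A_\mu$. Conditioning on $\mathcal E$ and on its complement therefore gives two distinct members of $\mathcal R$, and $\mu$ is not extreme. So for an extreme point, the spectral subspace of the isolated point $d$ consists of the constants. □

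*Proof of Theorem 3.1* (ii). Otherwise there are, for $m\to\infty$, $m$-good graphs and pseudo-expectations of level at least $m$ whose profiles stay at distance more than $\varepsilon$ from $\mathcal R_r$.

For each finite subtree of $T$, average the induced laws over all its embeddings into the graph. For large $m$ these averages are probability laws. They are invariant under isomorphisms. They are also consistent, since all embeddings of a subtree have the same number of extensions to a larger one. Along a subsequence they converge to the marginals of a process $\mu$.

Let $f$ be as in (3.1), and let $\mathbf f=(f_u)_{u\in V}$ be its evaluations on the graph. These functions have bounded degree. The adjacency matrix $A$ satisfies $p_i(A)+(2d/m)I\succeq0$. Thus $\mathbf f^T(p_i(A)+(2d/m)I)\mathbf f$ is a sum of squares of functions of bounded degree, and its pseudo-expectation is nonnegative for large $m$. Dividing by $n$ and passing to the limit gives (3.1). Hence $\mu\in\mathcal R$, a contradiction. □

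## 4 Approximation by hidden Markov chains

The Ramanujan property controls correlations of two local functions. To construct pseudo-expectations we need control of cumulants of every order. We obtain it by approximation.

A *star chain* is specified by:

- a finite set $\Omega$ with a positive probability law $\nu$;
- a law $\Lambda$ of $(x,\omega_1,\dots,\omega_d)\in\Sigma\times\Omega^d$ that is symmetric in the $\omega_i$ and has $\omega_i\sim\nu$;
- a symmetric coupling $\mathcal N$ of $\nu$ with itself.

Each vertex $u\in T$ carries a label $x_u$, and a state $\omega_e$ for each directed edge $e$ leaving it. Writing $\bar e$ for the reversed edge, the joint law on a finite subtree is
$$\prod_u\Lambda\big(x_u,(\omega_e)_{e\text{ leaving }u}\big)\prod_{\{e,\bar e\}\text{ in the subtree}}\frac{\mathcal N(\omega_e,\omega_{\bar e})}{\nu(\omega_e)\nu(\omega_{\bar e})}. \tag{4.1}$$
These laws are consistent and invariant, so the labels form a process. On $L^2(\nu)$ define
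$$Kf(\omega_1)=\mathbb E[f(\omega_2)\mid\omega_1],\qquad Nf(\omega_e)=\mathbb E[f(\omega_{\bar e})\mid\omega_e].$$
The chain is *subcritical* if $NK$ has spectral radius less than $q^{-1/2}$ on the functions of mean zero. This is the Kesten–Stigum bound. The chain is *noisy* if it is obtained from another star chain by replacing each label, independently with some probability $\eta>0$, by a uniform label. This operation does not change $K$ or $N$.

The natural approximation of a process remembers a neighborhood of fixed radius across each edge. However, compressing a non-normal operator can increase its spectral radius. We avoid this by choosing the radius at random.

**Theorem 4.1.** (Subcritical approximation) *Let $\mu$ be an extreme point of $\mathcal R$. For each $r$, its marginal on $T_r$ is a limit of marginals of noisy subcritical star chains.*

*Proof.* Let $e_0=(o,o')$. Let $H\subseteq L^2(\mu)$ consist of the functions invariant under the stabilizer of $e_0$, with squared norm $d\,\mathbb Ef^2$. For $f\in H$ define $f_e$ by translation, and put
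$$Ff=f_{\bar e_0},\qquad \partial f=\sum_{e\text{ leaving }o}f_e,\qquad \tilde K=\frac{\partial^*\partial-I}{q}.$$
Then $\partial^*$ is the inclusion of $H'_\mu$ in $H$, $\partial\partial^*=dI$, and $\partial F\partial^*=A_\mu$. The operator $\tilde K$ is a self-adjoint contraction that averages $f_e$ over the other $q$ edges leaving $o$. Write $\|\cdot\|_0$ for the operator norm on functions of mean zero. Proposition 3.1 and Lemma 2.1 give
$$\|(F\tilde K)^\ell\|_0\le C(\ell+1)q^{-\ell/2}. \tag{4.2}$$

The *$j$-class* of a directed edge is the isomorphism class of the labeled tree within distance $j$ of its endpoints, with that directed edge distinguished. Let $\Pi_j$ be conditional expectation given the $j$-class of $e_0$, and put $\Delta_j=\Pi_j-\Pi_{j-1}$. The projection $\Pi_j$ commutes with $F$, and $\tilde K$ maps the range of $\Pi_j$ into that of $\Pi_{j+1}$. Hence
$$\Pi_j\tilde K-\tilde K\Pi_j=\Delta_j\tilde K\Delta_{j+1}-\Delta_{j+1}\tilde K\Delta_j.$$
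The $\Delta_j$ are mutually orthogonal. Consequently,
$$Q:=\frac1m\sum_{j=r+1}^{r+m}\Pi_j\quad\text{satisfies}\quad\|Q\tilde K-\tilde KQ\|\le\frac2m. \tag{4.3}$$

We now define the chain. Let $\Omega$ consist of the $(r+m)$-classes of positive probability. Let $\Lambda$ be the law under $\mu$ of $x_o$ and the classes of the edges leaving $o$. Fix $\eta\in(0,1)$. Given $\omega_e$, draw $\omega_{\bar e}$ as follows. With probability $\eta$, *refresh* the edge by drawing independently from $\nu$. Otherwise, choose $j$ uniformly in $\{r+1,\dots,r+m\}$, and draw from $\nu$ conditioned on the $j$-class being the reversal of that of $\omega_e$. This coupling is symmetric.

Identify $L^2(\nu)$ with the range of $\Pi_{r+m}$. On functions of mean zero we have $K=\Pi_{r+m}\tilde K$ and $N=(1-\eta)QF$, so $NK=(1-\eta)QF\tilde K$. Moving all the factors $Q$ in $(QF\tilde K)^\ell$ to the left takes $\ell(\ell-1)/2$ commutations. By (4.2) and (4.3),
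$$\|(NK)^\ell\|_0\le(1-\eta)^\ell\Big(C(\ell+1)q^{-\ell/2}+\frac{\ell^2}m\Big).$$
Choosing first $\ell$ and then $m$ large makes this less than $q^{-\ell/2}$. The chain is then subcritical.

It remains to compare the marginals. Suppose that no edge of $T_r$ is refreshed. We claim that, for every edge $e$ of $T_r$ directed away from $o$, the state $\omega_e$ correctly records the isomorphism class of the labeled branch of $T_r$ beyond $e$. The states $\omega_e$ and $\omega_{\bar e}$ record the same class for this branch, because $j\ge r$. By the definition of $\Lambda$, the record in $\omega_{\bar e}$ consists of the actual label at the head of $e$ and the multiset of branches recorded by the other edges leaving that vertex. The claim follows by induction from the leaves.

Thus the class of the actual labeled ball $T_r$ agrees with the class recorded at $o$, except with probability at most $\eta|T_r|$. The recorded class has the law given by $\mu$. Both processes are invariant, so their marginals on $T_r$ differ by at most $\eta|T_r|$ in total variation. Adding label noise of rate $\eta$ costs at most the same amount again. Let $\eta\to0$. □

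**Lemma 4.1.** *For a subcritical star chain there is $\theta\in(0,q^{-1/2})$ with the following property. For fixed functions $\phi_1,\dots,\phi_m$ on $\Sigma$, and vertices $u_1,\dots,u_m$ whose hull has $t$ edges,*
$$\big|\kappa\big(\phi_1(x_{u_1}),\dots,\phi_m(x_{u_m})\big)\big|\le C\theta^t,$$
*where $C$ does not depend on the vertices.*

*Proof.* Choose $\theta$ strictly between the spectral radius and $q^{-1/2}$. The marked vertices and the branch points divide the hull into at most $2m$ paths. Sum (4.1) over the interior of the $i$th path, of length $\ell_i$. This leaves the kernel of $(NK)^{\ell_i-1}N$ with respect to $\nu$. That kernel has the form $1+D_i$, where $D_i$ has zero marginals and $\|D_i\|_\infty\le C\theta^{\ell_i}$.

The cumulant is therefore a polynomial in the $D_i$, taken from a finite list that does not depend on the lengths. Regard it as a polynomial on the space of all kernels with zero marginals. If one $D_i$ is zero, the marked vertices on the two sides of that path are independent, and both sides are nonempty. The polynomial then vanishes by Lemma 2.2. Hence each of its monomials contains a coordinate of every $D_i$, and it is bounded by $C\prod_i\theta^{\ell_i}$. □

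## 5 Local operators on tuples of vertices

A moment matrix of level $k$ acts on functions of up to $k$ vertices. In this section we show that a class of such operators is no larger on a good graph than on the tree, apart from an explicit family of directions. We fix $k$, and constants may depend on it.

For $1\le i,j\le k$, an *$(i,j)$-shape* $\sigma$ is the distance matrix of a pair $(\mathbf u,\mathbf v)\in T^i\times T^j$. Let $|\sigma|$ be the number of edges in its hull. The number of shapes with $|\sigma|\le R$ is bounded by a polynomial in $R$. On a graph $G$, which may be $T$, define $M^G_\sigma:\ell^2(V^j)\to\ell^2(V^i)$ by
$$M_\sigma^G(\mathbf u,\mathbf v)=\mathbf 1[(\mathbf u,\mathbf v)\text{ has distance matrix }\sigma].$$

An *elementary operator* is specified by a crossing partition of the row and column coordinates, together with a shape for each block. Its entry is the product of the corresponding indicators. Up to permutations of coordinates, it is a tensor product of operators $M_\sigma$. No constraint is imposed between different blocks. For $i=j=0$ we allow the scalar $1$.

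A *local operator of range $R$* is a linear combination of elementary operators whose shapes satisfy $|\sigma|\le R$. We also allow finite block matrices of these, acting on a finite direct sum of spaces $\ell^2(V^j)$ with $j\le k$. We regard a local operator $Y$ as a formal expression and write $Y_G$ for its value on $G$.

The exceptional directions are described by *averaging maps*. On a finite graph, choose a summand $\ell^2(V^j)$, a nonempty set of its coordinates, and a distance matrix $\tau$ for those coordinates. Put
$$(\Theta\psi)(\mathbf w)=n^{-1/2}\sum_{\mathbf v\text{ with distance matrix }\tau}\psi(\mathbf v,\mathbf w).$$
Let $\mathcal A_L$ be the finite family of these maps for which $\tau$ comes from a tuple in $T$ of diameter at most $L$. Their norms are bounded independently of $n$.

**Lemma 5.1.** *A product of $m$ local operators of range $R$ is a local operator of range at most $2k^2mR$. The same expression represents the product on $T$ and on all $d$-regular graphs of sufficiently large girth.*

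*Proof.* It suffices to multiply elementary operators. Consider the hypergraph whose vertices are all the outer and intermediate coordinates, and whose edges are the blocks. Each component meets both outer sides, because all the partitions are crossing. The sum over the intermediate coordinates factors over the components.

A component has at most $km$ blocks, so its points are within distance $kmR$ of each other. Its factor counts the solutions of finitely many distance constraints inside a ball isometric to a ball of $T$. This count depends only on the distance matrix of the outer points. Their hull has at most $2k\cdot kmR$ edges. □

**Lemma 5.2.** *Each shape $\sigma$ has a weight $w(\sigma)\le q^{|\sigma|/2}$ with the following properties, where $C$ depends only on $d$ and $k$.*

(a) *There are finite families $\mathcal U\subseteq T^i$ and $\mathcal V\subseteq T^j$ with $|\mathcal U||\mathcal V|=w(\sigma)^2$ such that every pair in $\mathcal U\times\mathcal V$ has shape $\sigma$.*

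(b) $\|M_\sigma^T\|\le C(1+|\sigma|)w(\sigma)$.

(c) *If $G$ is $g$-good and $g$ is large in terms of $\sigma$, then $M_\sigma^G=M^0_\sigma+c_\sigma\Theta_1^*\Theta_2$ with $\|M_\sigma^0\|\le C(1+|\sigma|)w(\sigma)$. Here $c_\sigma$ does not depend on $G$, and $\Theta_1,\Theta_2$ are averaging maps of diameter at most $|\sigma|$ over all the row and all the column coordinates, respectively.*

*Proof.* Take a pair of shape $\sigma$ in $T$. Let $W_1,W_2$ be the hulls of its two tuples, and let $W$ be their joint hull. Pairs of shape $\sigma$ correspond bijectively to embeddings of $W$, both in $T$ and in graphs of large girth. We use the fact that a nonnegative matrix with row sums at most $a$ and column sums at most $b$ has norm at most $\sqrt{ab}$.

*Case 1: $W_1\cap W_2\ne\emptyset$.* Let $W_0$ consist of $W_1\cap W_2$ and its neighbors in $W$. At most $2k$ vertices are added. An embedding $\varphi$ of $W_0$ extends to $W$ by independent choices of extensions to $W_0\cup W_1$ and to $W_0\cup W_2$. Let $n_1,n_2$ be the numbers of these extensions. They do not depend on $\varphi$ or on the graph, and $n_1n_2\le q^{|\sigma|}$.

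We obtain $M_\sigma=L_1^*L_2$, where $L_a(\varphi,\mathbf u)$ indicates that $\mathbf u$ comes from an extension of $\varphi$ to $W_0\cup W_a$. The row sums of $L_a$ are $n_a$. Its column sums are at most $d^{2k}$, since $\mathbf u$ determines $\varphi$ on $W_1\cap W_2$. Take $w(\sigma)=\sqrt{n_1n_2}$ and $c_\sigma=0$. Then (b) and (c) hold, and fixing $\varphi$ gives (a).

*Case 2: $W_1$ and $W_2$ are joined by a path with $\ell\ge1$ edges.* An embedding of $W$ consists of a non-backtracking path, an extension of its first edge to $W_1$, and an extension of its last edge to $W_2$. Let $n_1,n_2$ again count the extensions. Then
$$M_\sigma=L_1^*B^{\ell-1}L_2,$$
where the rows of $L_a$ are indexed by directed edges. Its row sums are $n_a$ and its column sums are at most $d$. Take $w(\sigma)^2=n_1n_2q^{\ell-1}\le q^{|\sigma|}$. Fixing the first edge gives (a), and Lemma 2.1 gives (b).

On $G$, split $B^{\ell-1}$ into its restrictions to the constants and to their orthogonal complement. The second part defines $M_\sigma^0$, which is bounded by Lemma 2.1. The first part has the stated form, because $L_a^*\mathbf 1$ is a fixed multiple of the indicator of the tuples with the relevant distance matrix. □

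**Theorem 5.1.** (Transfer from the tree) *Let $Y$ be a self-adjoint local operator and let $\varepsilon>0$. There are $g$, $L$ and $C$ such that, on every $g$-good graph $G$ and for every $\psi$,*
$$|\langle\psi,Y_G\psi\rangle|\le(\|Y_T\|+\varepsilon)\|\psi\|^2+C\sum_{\Theta\in\mathcal A_L}\|\Theta\psi\|^2.$$

*Proof.* First let $Z$ be a local operator of range $R$ between two single summands. Denote its coefficients by $z_{\pi,\boldsymbol\sigma}$, where $\pi$ is a crossing partition and $\boldsymbol\sigma=(\sigma_b)_{b\in\pi}$. We claim that
$$\sum_{\pi,\boldsymbol\sigma}|z_{\pi,\boldsymbol\sigma}|\prod_{b\in\pi}w(\sigma_b)\le C(1+R)^C\|Z_T\|, \tag{5.1}$$
with $C$ depending only on $d$ and $k$.

Among the partitions that occur, choose $\pi$ with the most blocks, and fix $\boldsymbol\sigma$. Take the families of Lemma 5.2(a) for the shapes $\sigma_b$, and move them by automorphisms to mutual distance more than $R$. Form the product families $\mathcal U$ and $\mathcal V$. An elementary operator of range $R$ can be nonzero on $\mathcal U\times\mathcal V$ only if its partition refines $\pi$. If it occurs in $Z$, its partition must then be $\pi$, and its shapes must be $\boldsymbol\sigma$. So $Z_T$ is constant on $\mathcal U\times\mathcal V$, with value $z_{\pi,\boldsymbol\sigma}$. Testing against the two indicator vectors gives
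$$|z_{\pi,\boldsymbol\sigma}|\prod_bw(\sigma_b)\le\|Z_T\|.$$
There are polynomially many choices of $\boldsymbol\sigma$. By Lemma 5.2(b), the part of $Z_T$ belonging to $\pi$ has norm at most $C(1+R)^C\|Z_T\|$. Subtract this part and repeat. The number of partitions is bounded in terms of $k$, so (5.1) follows.

Now evaluate $Z$ on a good graph and expand each tensor product using Lemma 5.2(c). The terms containing only factors $M^0_\sigma$ are controlled by (5.1). Every other term is an averaging map followed by an operator whose norm is bounded independently of $G$. Thus, for large $g$,
$$\|Z_G\psi\|\le C(1+R)^C\|Z_T\|\,\|\psi\|+C_Z\sum_{\Theta\in\mathcal A_R}\|\Theta\psi\|.$$

Apply this to the blocks of $Y^m$. By Lemma 5.1, their range $L$ grows at most linearly in $m$. For a unit vector $\psi$, the spectral theorem gives
$$|\langle\psi,Y_G\psi\rangle|\le\|Y_G^m\psi\|^{1/m}\le(Cm^C)^{1/m}\|Y_T\|+\Big(C_m\sum_{\Theta\in\mathcal A_L}\|\Theta\psi\|\Big)^{1/m},$$
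where $C$ does not depend on $m$. Choose $m$ so that the first term is at most $\|Y_T\|+\varepsilon/2$, and then choose $g$. For the second term use $t^{1/m}\le\varepsilon/2+C't^2$, valid for all $t\ge0$. □

## 6 Construction of the pseudo-expectations

Fix a noisy subcritical star chain and a level $k$. We will copy its cumulants to the graph, up to a finite distance. By Theorem 5.1, the resulting moment matrix can fail to be positive only through the averaging maps. A random perturbation of size $n^{-1/2}$ will then remove this failure.

### 6.1 Functionals with prescribed cumulants

Let $1,\chi_1,\dots,\chi_{|\Sigma|-1}$ be orthonormal for the uniform law on $\Sigma$. For an index $z=(u,\alpha)$, put $X_z=\chi_\alpha(x_u)$. Call a finite set of indices *admissible* if its vertices are distinct. The monomials $X_S$, with $S$ admissible, form a basis of the functions of finitely many labels. The *type* of $S$ is its distance matrix together with its values of $\alpha$, up to reordering.

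Given any real function $c$ on the nonempty admissible sets, define a linear functional by
$$\mathbb E_cX_S=\sum_{\pi\text{ partition of }S}\ \prod_{b\in\pi}c(b).$$
Then $\mathbb E_c1=1$, and the cumulant of an admissible set $S$ is $c(S)$. Cumulants with repeated vertices are determined by $c$ as follows.

**Lemma 6.1.** *The cumulant under $\mathbb E_c$ of a tuple of indices with vertex set $U$ is a polynomial in the numbers $c(S)$ with $S$ supported in $U$. The polynomial depends only on the values of $\alpha$ and on which vertices coincide. In each of its monomials, the supports of the sets $S$ form a connected hypergraph on $U$.*

*Proof.* The first two statements follow by expanding products in the basis $X_S$. Split $U$ into two nonempty parts, and set $c(S)=0$ whenever $S$ meets both. The parts become independent under $\mathbb E_c$, so the polynomial vanishes identically under this substitution. Hence every monomial contains a set meeting both parts. □

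Let $\mathcal I$ be the family of admissible sets of size at most $k$, including the empty set. Using the Wick products of $\mathbb E_c$, define the moment matrix
$$\Gamma_c(S,S')=\mathbb E_c\big[:\!X_S\!:_c\ :\!X_{S'}\!:_c\big],\qquad S,S'\in\mathcal I.$$
These Wick products form a basis of the functions of degree at most $k$.

For another function $h$ on nonempty admissible sets, define
$$(a_h\psi)(S)=\sum_{S'}h(S')\psi(S\cup S'),$$
where $S'$ is nonempty and disjoint from $S$, and $S\cup S'\in\mathcal I$. The operators $a_h$ commute, and any product of $k+1$ of them is zero. Cauchy–Schwarz gives $\|a_h\|\le2^{k/2}\|h\|_2$. Comparing coefficients in
$$e^{t\cdot X-\Psi_c(t)}=e^{t\cdot X-\Psi_{c+h}(t)}\,e^{\Psi_{c+h}(t)-\Psi_c(t)}$$
gives the change of basis
$$\sum_S\psi(S):\!X_S\!:_c\ =\ \sum_S(e^{a_h}\psi)(S):\!X_S\!:_{c+h}. \tag{6.1}$$
For a type $\tau$, we write $a_\tau$ for $a_h$ with $h=n^{-1/2}\mathbf 1_\tau$. Its norm is bounded independently of $n$.

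Finally, let $c_R(S)$ be the cumulant that the star chain assigns to the type of $S$ when $\operatorname{diam}S\le R$, and zero otherwise. This is defined on $T$ and on graphs of large girth.

**Proposition 6.1.** (Positivity up to averages) *There is $\gamma>0$ such that, for every sufficiently large $R$, there are $g,L,C_0$ for which*
$$\Gamma_{c_R}\succeq\gamma I-C_0\sum_\tau a_\tau^*a_\tau \tag{6.2}$$
*on every $g$-good graph. The sum is over the nonempty types of size at most $k$ and diameter at most $L$.*

*Proof.* We first write the moment matrix as a local operator. Let $\mathcal F$ be the $\ell^2$ space of ordered tuples of at most $k$ indices. It is a finite direct sum of spaces $\ell^2(V^j)$. Define an isometry $J:\ell^2(\mathcal I)\to\mathcal F$ by assigning the value $\psi(S)/\sqrt{|S|!}$ to each ordering of $S$, and zero to tuples with a repeated vertex.

For arbitrary tuples of lengths $i$ and $j$, let the entry of $\hat\Gamma_c$ be the crossing sum in (2.1), divided by $\sqrt{i!j!}$. Then $\Gamma_c=J^*\hat\Gamma_cJ$. By Lemma 6.1, the cumulants of $\mathbb E_{c_R}$ of order at most $2k$ vanish beyond diameter $2kR$, and otherwise depend only on distances and on the values of $\alpha$. Hence $\hat\Gamma_{c_R}$ is local, with the same expression on $T$ and on graphs of large girth. The projection $JJ^*$ is local of range zero. Indeed, it is the product of symmetrization and multiplication by $\prod_{a<b}(1-\mathbf 1[u_a=u_b])$.

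Next we work on $T$. If sets form a connected hypergraph, their hulls cover the hull of their union. Lemmas 4.1 and 6.1 therefore bound each cumulant of $\mathbb E_{c_R}$ of shape $\sigma$ by $C\theta^{|\sigma|}$, uniformly in $R$. This cumulant equals that of the chain once $R\ge|\sigma|$. By Lemma 5.2,
$$\sum_\sigma\theta^{|\sigma|}\|M_\sigma^T\|\le C\sum_\sigma(1+|\sigma|)(\theta\sqrt q)^{|\sigma|}<\infty.$$
It follows that the moment matrix $\Gamma$ of the chain itself is a bounded operator, and that $\Gamma_{c_R}\to\Gamma$ in operator norm on $T$.

We claim that $\Gamma$ is bounded below. Let $f=\sum_{|S|\le j}\psi(S):\!X_S\!:$ with $\psi$ finitely supported and $j\le k$, and let $\psi_j$ be the part of $\psi$ on sets of size $j$. Condition on the labels before noise and on the set of resampled vertices. The monomials supported on resampled vertices are then orthonormal. The coefficient in $f$ of such a monomial $X_S$ with $|S|=j$ is $\psi(S)$. Therefore
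$$\mathbb Ef^2\ge\eta^j\|\psi_j\|^2.$$
Since $\Gamma$ is bounded, removing the Wick products of size $j$ from $f$ leaves a function whose $L^2$ norm is at most $C\|f\|_2$. Induction on $j$ gives $\|\psi\|\le C\|f\|_2$, proving the claim.

Thus there are $\gamma>0$ and $\bar\gamma$ such that $2\gamma I\preceq\Gamma_{c_R}\preceq\bar\gamma I$ on $T$ for all large $R$. By Lemma 5.1, the operator
$$Y=J(\bar\gamma I-\Gamma_{c_R})J^*=\bar\gamma JJ^*-JJ^*\hat\Gamma_{c_R}JJ^*$$
is local, and $\|Y_T\|\le\bar\gamma-2\gamma$. Apply Theorem 5.1 to the vector $J\psi$, with $\varepsilon=\gamma$. On good graphs this gives
$$\langle\psi,\Gamma_{c_R}\psi\rangle\ge\gamma\|\psi\|^2-C\sum_{\Theta\in\mathcal A_L}\|\Theta J\psi\|^2.$$
If the distance matrix of $\Theta$ has a repeated vertex, then $\Theta J\psi=0$. Otherwise $\Theta$ sums over the sets of one type $\tau$, each counted a fixed number of times, so $\|\Theta J\psi\|\le C\|a_\tau\psi\|$. This proves (6.2). □

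### 6.2 Removing the exceptional directions

**Theorem 6.1.** (Realization of subcritical chains) *Fix a noisy subcritical star chain, $r\ge1$, $k\ge|T_r|$ and $\varepsilon>0$. For sufficiently large $g$, every $g$-good graph has a pseudo-expectation of level $k$ whose marginals along all embeddings of $T_r$ are equal, and are within $\varepsilon$ of the marginal of the chain.*

*Proof.* Apply Proposition 6.1 with $R\ge2r$, and write $c=c_R$. For the types in (6.2), take independent centered Gaussian variables $\xi_\tau$ of a fixed variance $s^2>2C_0k/\gamma$. Define
$$h_\xi=n^{-1/2}\sum_\tau\xi_\tau\mathbf 1_\tau,\qquad \tilde{\mathbb E}f=\mathbb E_\xi\big[\mathbb E_{c+h_\xi}f\big].$$
This functional is linear and normalized. Its marginals depend only on distance matrices. On a ball of radius $r$, they differ from those of the chain by $O(n^{-1/2})$. It remains to prove positivity.

By (2.1) and Lemma 6.1, the matrices $\Gamma_c$ and $\Gamma_{c+h_\xi}$ have a bounded number of nonzero entries in each row. These entries are fixed polynomials in the prescribed cumulants. Hence
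$$\|\Gamma_{c+h_\xi}-\Gamma_c\|\le Cn^{-1/2}(1+\|\xi\|)^C.$$
Write $\xi\cdot a=\sum_\tau\xi_\tau a_\tau$. Nilpotence gives $\|e^{\xi\cdot a}\|\le C(1+\|\xi\|)^k$. For $f=\sum_{S\in\mathcal I}\psi(S):\!X_S\!:_c$, identity (6.1) now yields
$$\tilde{\mathbb E}f^2\ge\mathbb E_\xi\langle e^{\xi\cdot a}\psi,\Gamma_ce^{\xi\cdot a}\psi\rangle-Cn^{-1/2}\|\psi\|^2. \tag{6.3}$$

Put $\phi=\exp(\frac{s^2}2\sum_\tau a_\tau^2)\psi$. Since the $a_\tau$ commute, the generating function of the Hermite polynomials gives the finite expansion
$$e^{\xi\cdot a}\psi=\sum_\beta\frac{s^{|\beta|}}{\beta!}\mathrm{He}_\beta(\xi/s)\,a^\beta\phi,$$
where $\beta$ ranges over multi-indices with $|\beta|\le k$. The Hermite polynomials are orthogonal, with squared norms $\beta!$. By (6.2), the first term on the right of (6.3) therefore satisfies
$$\begin{aligned}
\sum_\beta\frac{s^{2|\beta|}}{\beta!}\langle a^\beta\phi,\Gamma_ca^\beta\phi\rangle
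&\ge\sum_\beta\frac{s^{2|\beta|}}{\beta!}\Big(\gamma\|a^\beta\phi\|^2-C_0\sum_\tau\|a_\tau a^\beta\phi\|^2\Big)\\
&=\sum_\beta\frac{s^{2|\beta|}}{\beta!}\Big(\gamma-\frac{C_0|\beta|}{s^2}\Big)\|a^\beta\phi\|^2\ \ge\ \frac\gamma2\|\phi\|^2.
\end{aligned}$$
The operator $\exp(-\frac{s^2}2\sum_\tau a_\tau^2)$ is bounded independently of $n$, so $\|\psi\|\le C\|\phi\|$. Since $n\ge g$, the right side of (6.3) is nonnegative for large $g$. □

*Proof of Theorem 3.1* (i) *and* (iii). By the Krein–Milman theorem and Theorem 4.1, every point of $\mathcal R_r$ is a limit of convex combinations of marginals of noisy subcritical star chains. By compactness, finitely many chains suffice to approximate all of $\mathcal R_r$ within $\varepsilon/2$. Apply Theorem 6.1 to each chain and take convex combinations. This proves (i).

The set of pseudo-expectations does not depend on the edges of the graph. A switching changes a bounded number of balls of radius $r$, and so moves every profile by $O(1/n)$. Part (iii) follows by applying Lemma 2.3 to the two one-sided distances between $\mathcal R_r$ and $\mathcal P_{k,r}(G)$, using (i) and (ii) with $\varepsilon/2$. □

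## 7 Applications

### 7.1 Stress testing with discrete variables

**Theorem 7.1.** (Limiting measure of infeasibility) *Fix $d\ge3$, a symmetric law $p$ on $\Sigma\times\Sigma$ and $\varepsilon>0$. Put $\rho(p)=\operatorname{dist}(p,\mathcal R_{\rm e})^2$.*

(i) *For every fixed $k\ge1$, with high probability $\rho_k(G_n,p)\le\rho(p)+\varepsilon$.*

(ii) *For every sufficiently large fixed $k$, with high probability $\rho_k(G_n,p)\ge\rho(p)-\varepsilon$.*

(iii) *Suppose that $p$ is interior to $\mathcal R_{\rm e}$ in the affine space of symmetric arrays with sum one. Then for every $k$ there is $g$ such that $\rho_k(G,p)=0$ on all $g$-good graphs.*

*Proof.* Since $\rho_k$ is nondecreasing in $k$, we may assume that $k\ge|T_1|$. Let $\mathcal C$ be the closed convex set of symmetric laws that some pseudo-expectation of level $k$ induces on all edges of $G$ simultaneously. Theorem 6.1 and the proof of Theorem 3.1(i) show that, as $g\to\infty$, every point of $\mathcal R_{\rm e}$ is uniformly close to $\mathcal C$. This gives the upper bound in (i) on good graphs. It also gives (iii): a hyperplane separating an interior point $p$ from $\mathcal C$ would leave some point of $\mathcal R_{\rm e}$ at a fixed positive distance from $\mathcal C$.

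By Jensen's inequality, the objective of (LS) is at least the squared distance from $p$ to the marginal averaged over directed edges. So Theorem 3.1(ii) gives the lower bound on good graphs. Lemma 2.3 transfers both bounds to $G_n$. □

### 7.2 Cuts, colorings and independent sets

For a symmetric function $\phi:\Sigma^2\to\mathbb R$, define
$$\mathrm{SOS}_k(G,\phi)=\max_{\tilde{\mathbb E}\text{ of level }k}\frac1{|E|}\sum_{uv\in E}\tilde{\mathbb E}\phi(x_u,x_v),\qquad \mathrm{val}(\phi)=\max_{\mu\in\mathcal R}\mathbb E_\mu\phi(x_o,x_{o'}).$$
Theorem 3.1, monotonicity in $k$ and Lemma 2.3 give the following.

**Corollary 7.1.** (Optimal values) *Fix $d\ge3$, $\phi$ and $\varepsilon>0$. For every fixed $k$, with high probability $\mathrm{SOS}_k(G_n,\phi)\ge\mathrm{val}(\phi)-\varepsilon$. For every sufficiently large fixed $k$, with high probability $\mathrm{SOS}_k(G_n,\phi)\le\mathrm{val}(\phi)+\varepsilon$.*

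Explicit members of $\mathcal R$ come from equitable partitions, which are the plantings used in [3, 15].

**Example 7.1.** (Equitable processes) Let $P$ be a nonnegative integer matrix indexed by $\Sigma$, with row sums $d$. Suppose that $\pi_aP_{ab}=\pi_bP_{ba}$ for a positive probability vector $\pi$. Draw $x_o$ from $\pi$, and extend the labeling outwards, uniformly at random, so that each vertex labeled $a$ has exactly $P_{ab}$ neighbors labeled $b$. This is a star chain whose states are the ordered pairs of labels on edges, and hence a process.

The isomorphism class of every labeled ball about $o$ is determined by $x_o$. So $H'_\mu$ consists of the functions of $x_o$, and $A_\mu=P$. The process is therefore Ramanujan whenever the eigenvalues of $P$ other than $d$ lie in $[-2\sqrt q,2\sqrt q]$.

Applying a function to the labels preserves the Ramanujan property, since it restricts $A_\mu$ to an invariant subspace. Taking $P$ to be an adjacency matrix, we see that $\mathrm{val}(\phi)$ is at least the true optimum of $\phi$ on any connected nonbipartite $d$-regular Ramanujan graph.

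For maximum cut, take $\Sigma=\{\pm1\}$ and $\phi(a,b)=(1-ab)/2$, and write $\mathrm{cut}(d)=\mathrm{val}(\phi)$. The first level converges to the eigenvalue bound $\frac12+\frac{\sqrt{d-1}}d$ [20].

**Theorem 7.2.** (When higher levels help for maximum cut) *Let $d\ge3$, and let $t$ be the largest integer with $t\le2\sqrt{d-1}$ and $t\equiv d\pmod2$. Then*
$$\frac12+\frac t{2d}\le\mathrm{cut}(d)\le\frac12+\frac{\sqrt{d-1}}d.$$
*The second inequality is an equality if and only if $d-1$ is the square of an odd integer. For these degrees, every fixed level on $G_n$ converges in probability to the eigenvalue bound. For all other degrees, some fixed level improves on it by a positive constant, with high probability.*

*Proof.* For the lower bound, use Example 7.1 with diagonal entries $(d-t)/2$ and off-diagonal entries $(d+t)/2$. The second eigenvalue is $-t$.

For $\mu\in\mathcal R$, the function $f=x_o$ has norm one, and
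$$d\,\mathbb Ex_ox_{o'}=\langle f,A_\mu f\rangle\ge-2\sqrt q.$$
This proves the upper bound. The maximum over $\mathcal R$ is attained, so equality forces $A_\mu f=-2\sqrt q\,f$ for some $\mu$. That is,
$$\sum_{u\sim o}x_u=-2\sqrt q\,x_o\quad\text{almost surely}.$$
Then $2\sqrt q$ is an integer with the parity of $d$, which holds exactly when $q$ is an odd square. Conversely, in that case $t=2\sqrt q$. The remaining statements follow from Corollary 7.1. □

**Remark 7.1.** For $d=10$, every fixed level converges to $4/5$. As $d\to\infty$, we have $\mathrm{cut}(d)=\frac12+(1+o(1))/\sqrt d$, whereas the true maximum cut fraction is $\frac12+(0.7632\ldots+o(1))/\sqrt d$ [7].

In terms of stress testing, consider unbiased binary variables with correlation $h$ on every edge. By convexity and sign symmetry, this scenario lies in $\mathcal R_{\rm e}$ exactly when $1-2\,\mathrm{cut}(d)\le h\le1$. Thus, for large $d$, there is an interval of negative correlations that are impossible on $G_n$ by a fixed margin, although $\rho_k$ tends to zero for every fixed $k$.

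**Corollary 7.2.** (Colorings and independent sets) *Fix $d\ge3$, $k\ge1$ and $\varepsilon>0$. The following hold with high probability on $G_n$.*

(i) *If $m-1$ divides $d$ and $d/(m-1)\le2\sqrt{d-1}$, some pseudo-expectation of level $k$ on labelings with $m$ colors makes the expected fraction of monochromatic edges at most $\varepsilon$.*

(ii) *Let $t=\lfloor2\sqrt{d-1}\rfloor$. The level-$k$ relaxation of the independent set problem, with the constraints $y_uy_v=0$ imposed exactly on all edges, has value at least $\big(\frac t{d+t}-\varepsilon\big)n$.*

*Proof.* For (i), use Example 7.1 with zero diagonal and all other entries $d/(m-1)$. The nontrivial eigenvalue is $-d/(m-1)$.

For (ii), take $\Sigma=\{0,1\}$ and $P_{11}=0$, $P_{10}=d$, $P_{01}=t$, $P_{00}=d-t$. The second eigenvalue is $-t$. The vertices labeled $1$ form an independent set of density $t/(d+t)$. By Theorem 3.1, we can approximate the marginal on $T_1$ by a profile of level $(d+1)k$. Now substitute
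$$y_u=x_u\prod_{v\sim u}(1-x_v).$$
This gives a pseudo-expectation of level $k$ in the variables $y_u$, with the required value, and $y_uy_v$ vanishes identically on every edge. □

The bound in (ii) is $(2+o(1))n/\sqrt d$ as $d\to\infty$, with a leading constant that does not depend on the level. When $d-1$ is a perfect square, it matches the Hoffman eigenvalue bound $2\sqrt q\,n/(d+2\sqrt q)$.

## 8 Conclusion and future research

For random regular graphs of fixed degree, we have identified the local statistics that survive every fixed level of the sum-of-squares hierarchy up to arbitrarily small error. They are the marginals of Ramanujan processes. This determines the limiting measure of infeasibility of discrete stress scenarios and the limiting value of every symmetric two-variable objective.

Several questions remain. We have not tracked how the required girth depends on the level, and we give no explicit rate at which the level may grow with $n$. Our counting of shapes uses the symmetry of the regular tree, so Erdős–Rényi patterns need further ideas. The label noise prevents us from imposing general hard constraints, and Corollary 7.2(i) concerns only almost proper colorings. Finally, it would be useful to evaluate $\mathrm{cut}(3)$, and to decide whether a single finite level always attains the limit.

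## A Proof of Lemma 2.1

*Proof.* Put $y_\ell=\partial B^\ell$. The identities $\partial B=A\partial-\partial F$ and $\partial FB=q\partial$ give
$$y_{\ell+2}=Ay_{\ell+1}-qy_\ell.$$
Let $U_j$ be the Chebyshev polynomials of the second kind, with $U_{-1}=0$. For $\ell\ge1$,
$$y_\ell=q^{(\ell-1)/2}U_{\ell-1}\Big(\frac A{2\sqrt q}\Big)y_1-q^{\ell/2}U_{\ell-2}\Big(\frac A{2\sqrt q}\Big)y_0.$$
We have $|U_j|\le j+1$ on $[-1,1]$. Hence $|U_j|\le2(j+1)$ on a slightly larger interval, for all $j\le L$. For small $\delta$, this gives $\|y_\ell\|\le C(\ell+1)q^{\ell/2}$ when $\ell\le L$.

Finally, $B^{\ell+1}=F\partial^*y_\ell-FB^\ell$, so $\|B^{\ell+1}\|\le\sqrt d\,\|y_\ell\|+\|B^\ell\|$. Summing these inequalities and using $q\ge2$ proves the lemma. □
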